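\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{Tight Round Trade-offs for Ordering Degeneracy-bounded Graphs under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the nodes of a degeneracy-bounded graph can be ordered in $r$ rounds under pure edge local differential privacy. Hillebrand, Suppakitpaisarn, and Shibuya sort the nodes by noisy degree before counting cycles. Their one-round ordering makes the expected number of ordered stars with two leaves linear in the number of nodes $n$. We consider stars with $p$ leaves, measured by the sum $M_p$ over all nodes of the $p$-th power of the number of earlier neighbors. When $p$, $r$, the privacy budget, and the degeneracy are fixed, we prove that the optimal worst-case expectation of $M_p$ is
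\[
\Theta\bigl(n+n^{(p+1)/(r+2)}\bigr).
\]
Thus, $r\ge1$ rounds give a linear bound if and only if $p\le r+1$. The lower bound holds on forests, even if every user sends an arbitrarily long message in every round. One algorithm attains the upper bound for all $p$. In the same setting, the optimal expected maximum number of earlier neighbors is $n^{1/(r+2)}$ up to a logarithmic factor. Making it polylogarithmic takes $\Theta(\log n/\log\log n)$ rounds.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits what a published result reveals about any one piece of its input. For social networks without a trusted server, the usual version is edge local differential privacy~\cite{Qin}. Each user knows their own neighbors and randomizes every answer sent to the server. Subgraph counting is one of the most studied tasks in this model~\cite{IMC,ELRS,HSS,CP}.

On sparse graphs, it helps to order the nodes before counting. Orient each edge toward its earlier endpoint, and let $d^-(v)$ be the resulting out-degree of $v$. A graph of degeneracy $\delta$ has an ordering with $d^-(v)\le\delta$ for all $v$, but that ordering depends on the private edges. Hillebrand, Suppakitpaisarn, and Shibuya~\cite{HSS} use an inexpensive substitute. They spend one round publishing noisy degrees, sort by those values, and show that
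\[
S_2^*:=\sum_v d^-(v)\,(d(v)-1)
\]
has expectation $O(\delta^2n)$ at a fixed privacy budget. Their bounds on ordered cycles, and then on the error of cycle counting, rest on this fact. They also recommend the ordering as a preprocessing step for subgraph counting in general.

Larger patterns lead to larger stars. If a user examines all $p$-tuples of earlier neighbors, as is natural for cliques on $p+1$ nodes, the total number of tuples is
\[
M_p:=\sum_v d^-(v)^p .
\]
For bounded $\delta$, a degeneracy ordering has $M_p=O(n)$ for every fixed $p$. The result of~\cite{HSS} gives this privately for $p=2$, since $M_2\le S_2^*+|E|$. Other private algorithms make $d^-_{\max}:=\max_v d^-(v)$ polylogarithmic, but their number of rounds grows with $n$~\cite{DLR,DLL}. This raises two questions. Can one round control stars with more than two leaves? What does each further round provide?

\begin{table}[t]
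\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Upper Bound} & \textbf{Lower Bound}\\ \hline
$M_2$, one round & $O(n)$ \cite{HSS} & $\Omega(n)$ (trivial)\\ \hline
$M_p$, $r$ rounds & $O(n+n^{(p+1)/(r+2)})$ (this work) & $\Omega(n+n^{(p+1)/(r+2)})$ (this work)\\ \hline
$d^-_{\max}$, $r$ rounds & $O(n^{1/(r+2)}\log n)$ (this work) & $\Omega(n^{1/(r+2)})$ (this work)\\ \hline
Rounds needed for & $\log^{O(1)}n$ \cite{DLR} & \\
$d^-_{\max}=\log^{O(1)}n$ & $O(\log n/\log\log n)$ (this work) & $\Omega(\log n/\log\log n)$ (this work)\\ \hline
\end{tabular}
\caption{Private orderings for fixed $\eps$ and $\delta$. The values of $M_p$ and $d^-_{\max}$ are expectations, and $p$ and $r$ are fixed in the second and third rows.}
\label{tab}
\end{table}

\subsection{Our Contribution}

We answer both questions. The results are summarized in Table~\ref{tab}.

\begin{theorem}\label{thm:main}
Fix $\eps>0$ and integers $\delta,r,p\ge1$. Consider $r$-round $\eps$-edge local differentially private algorithms that output an ordering, and take the worst case over $n$-node graphs of degeneracy at most $\delta$.
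\begin{enumerate}
\item The optimal value of $\E[M_p]$ is $\Theta\bigl(n+n^{(p+1)/(r+2)}\bigr)$.
\item The optimal value of $\E[d^-_{\max}]$ is $\Omega(n^{1/(r+2)})$ and $O(n^{1/(r+2)}\log n)$.
\end{enumerate}
If $r$ may grow with $n$, then $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for $\E[d^-_{\max}]=\log^{O(1)}n$. All the lower bounds hold on forests.
\end{theorem}

The case $r=1$ shows how far the ordering of~\cite{HSS} can be improved. No one-round algorithm extends its linear bound to three leaves, because $\E[M_3]=\Omega(n^{4/3})$ on some forest. However, sorting by noisy degree is not optimal either. It can produce $\E[M_3]=\Omega(n^{3/2})$ and $\E[d^-_{\max}]=\Omega(n^{1/2})$. Our one-round algorithm reduces these to $O(n^{4/3})$ and $O(n^{1/3}\log n)$, and it retains the bound on $S_2^*$. It uses only noisy degrees and randomized response, both of which the algorithms of~\cite{HSS} already collect.

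Our lower bounds concern the ordering itself. They do not bound the error of arbitrary counting algorithms, which need not compute an ordering.

\subsection{Technical Overview}

The exponent can be seen on a forest of complete $D$-ary trees. To keep all out-degrees well below $D$, an algorithm must place each parent before most of its children. Each round can identify one more level from the bottom, so about $n/D^r$ nodes remain unresolved after $r$ rounds. Randomized response estimates degrees within a set of $N$ nodes with error about $\sqrt N$. The server can therefore finish alone if $n/D^r\le D^2$, that is, if $D\ge n^{1/(r+2)}$.

For the lower bound, we construct a random forest in which each node at level $t$ has a hidden sign. The sign says whether its subtree has height $t$ or $t+1$. We bound the information $\lambda_t$ that $t$ rounds reveal about one such sign by the recurrence
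\[
\lambda_t=O(D)\cdot(\lambda_{t-1}+1/n_t),
\]
where $n_t$ is the size of the level. There are two difficulties. First, each edge is known to both endpoints, who can coordinate through the transcript. We rewrite the protocol so that many decoys behave exactly as if they were children of a given node $v$. Only $v$ then acts on the identity of its true children. Second, $v$ can reveal on the order of $D$ bits about these children, and it can do so adaptively. We handle this with a two-party information inequality that does not depend on the number of messages. Finally, a root with the negative sign is symmetric to many roots one level lower, so it is placed after half of them on average. If its sign is hidden, a root with the positive sign is placed after many of its own children.

For the upper bound, we iterate the inequality of Chiba and Nishizeki~\cite{CN}. Ignoring noise, we start from $w_0=1$ and set
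\[
w_{t+1}(v)=\sum_{u\in\cN(v)}\min\{w_t(u),w_t(v)\}.
\]
Here $w_1$ is the degree. Each step multiplies the total weight by at most $2\delta$, and $w_t(v)^{1/t}$ never increases. Together, these facts give $M_{r+1}=O(n)$ when we sort by $w_r$. The ratio $w_{t+1}(v)/w_t(v)$ has sensitivity at most one, so each step takes one private round. A last adjustment by the server, based on randomized response, gives the optimal bounds for $p>r+1$.

\subsection{Related Works}

Dhulipala et al.~\cite{DLR} introduced private low out-degree orderings. They obtain out-degree $O(\delta)+\log^{O(1)}(n)/\eps$ in polylogarithmically many rounds. Dhulipala, Li, and Liu~\cite{DLL} improve the out-degree to $\delta+O(\log(n)/\eps)$, and Mundra et al.~\cite{MPSL} use private orderings to count triangles. Henzinger, Sricharan, and Zhu~\cite{HSZ} prove lower bounds on the additive error of private core numbers. Chen and Peng~\cite{CP} determine the error of interactive subgraph counting in terms of $n$ and the maximum degree, up to logarithmic factors, and separate one round from two. To our knowledge, no trade-off between the number of rounds and the quality of a private ordering has been proved necessary before.

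Trees of large degree are a classical obstacle for distributed algorithms that communicate along edges~\cite{Linial,BE}. Those arguments do not apply here, because the server hears every user and broadcasts to all of them. Our lower bound borrows two other ideas. The decoys adapt the clone decomposition of Feldman, McMillan, and Talwar~\cite{FMT}. The reduction to one coordinate in Lemma~\ref{lem:many} follows Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS}; the estimate for that coordinate, Lemma~\ref{lem:one}, is specific to our setting. Our weight iteration is similar in spirit to the distributed core computation of~\cite{MPM}, although the update rule is different.

\section{Preliminaries}

\subsection{Notations}

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes. We write $\cN(v)$ for the neighbor set of $v$ and $d(v)$ for its size. An ordering is a bijection $\phi:V\to[n]$, and $d^-(v)$ is the number of $u\in\cN(v)$ with $\phi(u)<\phi(v)$. For a random variable $X$, we put $\|X\|_q=(\E|X|^q)^{1/q}$. For a vector $X$, we write $X_{-i}$ for the coordinates other than $i$.

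\subsection{Edge Local Differential Privacy}

A query is \emph{$\eps$-private} if adding or removing one neighbor changes the probability of any set of answers by a factor of at most $e^\eps$. In each round, the server chooses queries using its own randomness and all earlier answers, and the users answer simultaneously. As in~\cite{Qin,HSS}, the algorithm is \emph{$\eps$-edge local differentially private} if, in every execution, the budgets of the queries to each user add up to at most $\eps$.

For the lower bound, we fix the server's randomness and use a more general description.

\begin{definition}[Strategy]
A transcript $\pi$ lists one message for each player and each of $t$ rounds. A \emph{strategy} of a player is a function $f(\pi)=\prod_{s=1}^tq_s(\pi)$, where $q_s$ is a conditional distribution of that player's message in round $s$ given all messages of earlier rounds. A node has a strategy $f(a,\cdot)$ for each neighbor set $a$. It is \emph{$\eps$-private} if $f(a,\pi)\le e^\eps f(a',\pi)$ for all $\pi$ and all $a,a'$ that differ in one element.
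\end{definition}

The probability of a transcript is the product of the players' strategies. Multiplying the guarantees of the individual queries shows that every user of an $\eps$-edge local differentially private algorithm is $\eps$-private. We write sums over messages throughout. For continuous messages, they should be read as integrals, with densities taken relative to the answers that the original queries give on the empty neighbor set.

\begin{lemma}\label{lem:split}
Let $f$ be $\eps$-private, let $v$ be a node, and let $\theta=e^{-\eps}/2$. For sets $a$ not containing $v$, define
\[
f^1(a,\pi)=f(a\cup\{v\},\pi),\qquad f^0(a,\pi)=\frac{f(a,\pi)-\theta f^1(a,\pi)}{1-\theta}.
\]
Then $f^0$ and $f^1$ are $(\eps+\ln2)$-private families of strategies.
\end{lemma}

\begin{proof}
The claim for $f^1$ is immediate. Privacy gives $f/2\le(1-\theta)f^0\le f$, so $f^0$ is non-negative and satisfies the privacy inequality.

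A non-negative function $h$ is a strategy exactly when there are functions $h_0=1,h_1,\dots,h_t=h$ with two properties. The function $h_s$ depends only on the rounds before $s$ and on the player's message in round $s$, and summing $h_s$ over that message gives $h_{s-1}$. Indeed, we can then take $q_s=h_s/h_{s-1}$, with an arbitrary distribution where $h_{s-1}=0$. Both properties are preserved by affine combinations, so $f^0(a,\cdot)$ is a strategy.
\end{proof}

The same summation shows that stopping a protocol early preserves privacy.

\subsection{Laplacian Query and Unbiased Randomized Response}

If one neighbor changes a real quantity by at most one, adding $\Lap(b)$ to it gives a $(1/b)$-private query~\cite{DMNS}. For $q\ge1$, we have $\|\Lap(b)\|_q\le bq$.

Unbiased randomized response with budget $\eps'$ is an $\eps'$-private query~\cite{Warner,ELRS}. It returns independent unbiased estimates $\hat a_{v,u}$ of the adjacency bits of $v$. Each estimate lies in an interval of length $(e^{\eps'}+1)/(e^{\eps'}-1)$.

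\subsection{Graph Degeneracy}

A graph has degeneracy at most $\delta$ if every non-empty subgraph has a node of degree at most $\delta$. Repeatedly removing such a node gives an orientation in which at most $\delta$ edges leave each node. We use this orientation only in the analysis and denote its edges by $u\to v$. In particular, any $N$ nodes span at most $\delta N$ edges.

The following is a weighted form of the bound in~\cite{CN}. If $\phi$ sorts the nodes by non-increasing weights $w(v)\ge0$, then
\begin{equation}\label{eq:CN}
\sum_v w(v)\,d^-(v)=\sum_{u\to v}\min\{w(u),w(v)\}\le\delta\sum_u w(u).
\end{equation}

\subsection{Information Inequalities}

Mutual information $I$ and relative entropy $\KL$ use natural logarithms. Besides the chain rule and convexity, we use these standard facts.
\begin{itemize}
\item[(I1)] Let $Z$ be a uniform sign, and let $T$ have law $P_z$ given $Z=z$. For every distribution $Q$,
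\[
\tfrac12\mathrm{TV}(P_+,P_-)^2\le I(Z;T)\le\tfrac12\KL(P_+\|Q)+\tfrac12\KL(P_-\|Q).
\]
\item[(I2)] If $X$ has independent coordinates, then $I(X;T)\le\sum_iI(X_i;T\mid X_{-i})$.
\item[(I3)] $\E_P[h]\le\KL(P\|Q)+\ln\E_Q[e^h]$ for every bounded $h$.
\item[(I4)] $\KL(P\|Q)\le\E_Q[(dP/dQ-1)^2]$.
\item[(I5)] If $Q$ is uniform on $\{\pm1\}^m$, then $\sum_i(\E_PX_i)^2\le2\,\KL(P\|Q)$.
\end{itemize}

\section{Signed Forests and Their Properties}\label{sec:forests}

Fix positive integers $r$, $D$, and $n_r$. Take disjoint sets $V_0,\dots,V_r$ of sizes $n_t=(2D)^{r-t}n_r$. For $t\ge1$, split $V_{t-1}$ into $D$ blocks of size $2n_t$. Reserve $D$ further nodes for each node of $V_0$. Let $V_{\le t}$ consist of the reserved nodes and $V_0,\dots,V_t$.

\begin{definition}[Signed forest]
For $x\in\{\pm1\}^{V_t}$, the random forest $\cG_t(x)$ on $V_{\le t}$ is defined recursively.

If $t=0$, join $v\in V_0$ to its reserved nodes when $x_v=+1$, and leave it isolated otherwise.

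If $t\ge1$, choose for each $j\in[D]$ an independent uniform injection $\sigma_j$ from $V_t$ into block $j$ of $V_{t-1}$. Join each $v\in V_t$ to its \emph{children} $\sigma_1(v),\dots,\sigma_D(v)$, and give them the sign $x_v$. Give the other nodes of $V_{t-1}$ independent uniform signs. With $X$ denoting the resulting signs on $V_{t-1}$, add the edges of $\cG_{t-1}(X)$.
\end{definition}

The descendants of $v\in V_t$ form a complete $D$-ary tree. Its height is $t+1$ if $x_v=+1$ and $t$ if $x_v=-1$. In this section, we show that $t$ rounds reveal little about which case holds.

We begin with two lemmas on a two-party problem. One party holds signs, and the other holds pointers to signs with a prescribed value. The first lemma treats one pointer, and its proof is in the appendix.

\begin{lemma}\label{lem:one}
Under $Q$, let $X\in\{\pm1\}^m$ and $Y\in[m]$ be independent and uniform. Fix a sign $z$, and let $P$ be $Q$ conditioned on $X_Y=z$. Under both laws, generate $T$ by a kernel that is defined for all $(x,y)$ and has the form
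\[
\Pr[T=\pi\mid x,y]=\sA(x,\pi)\sB(y,\pi),
\]
where $\sA,\sB\ge0$ and $\sB(y,\pi)\le\kappa\sB(y',\pi)$ for all $y,y',\pi$. Then
\[
\ln2-I_P(X;Y\mid T)\le\frac{65\kappa^2}{m}\bigl(1+I_P(X;T\mid Y)\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:many}
Under $Q$, let $X_j\in\{\pm1\}^{m_j}$ and $Y_j\in[m_j]$, for $j\in[D]$, be independent and uniform. Fix a sign $z$, and let $P$ be $Q$ conditioned on $(X_j)_{Y_j}=z$ for every $j$. Generate $\Pi$ by a kernel $\sA(x,\pi)\sB(y,\pi)$ with non-negative factors, defined for all $(x,y)$. Suppose that $\kappa\ge1$ and that $\sB(y,\pi)\le\kappa\sB(y',\pi)$ whenever $y$ and $y'$ differ in one coordinate. Then
\[
\KL(P_{X\Pi}\|Q_{X\Pi})\le65\kappa^2\sum_{j=1}^D\frac{1+I_P(X_j;\Pi\mid X_{-j},Y)}{m_j}.
\]
\end{lemma}

\begin{proof}
Under $Q$, the product form makes $X$ and $Y$ independent given $\Pi$. The conditioning event has probability $2^{-D}$, so
\begin{align*}
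D\ln2=\KL(P_{XY\Pi}\|Q_{XY\Pi})
&=\KL(P_{X\Pi}\|Q_{X\Pi})+\E_P\,\KL(P_{Y\mid X\Pi}\|Q_{Y\mid\Pi})\\
&\ge\KL(P_{X\Pi}\|Q_{X\Pi})+I_P(X;Y\mid\Pi).
\end{align*}
Let $T_j=(\Pi,X_{<j},Y_{>j})$. The chain rule gives
\[
I_P(X;Y\mid\Pi)=\sum_jI_P(X_j;Y\mid\Pi,X_{<j})\ge\sum_jI_P(X_j;Y_j\mid T_j).
\]
Hence, $\KL(P_{X\Pi}\|Q_{X\Pi})\le\sum_j\bigl(\ln2-I_P(X_j;Y_j\mid T_j)\bigr)$.

The pairs $(X_j,Y_j)$ are independent under $P$. Thus, $T_j$ is generated from $(x_j,y_j)$ by the kernel
\[
P(x_{<j})\,P(y_{>j})\cdot\E_P\bigl[\sA(x_{\le j},X_{>j},\pi)\mid y_{>j}\bigr]\cdot\E_P\bigl[\sB(Y_{<j},y_{\ge j},\pi)\mid x_{<j}\bigr].
\]
This is a probability distribution for every $(x_j,y_j)$: it draws the other pairs from $P$ and then draws $\Pi$. Only the first expectation depends on $x_j$. Only the second depends on $y_j$, and it varies by a factor of at most $\kappa$. Lemma~\ref{lem:one} therefore applies to each $j$. Finally, independence of the pairs gives
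\[
I_P(X_j;T_j\mid Y_j)\le I_P(X_j;\Pi,X_{-j},Y_{-j}\mid Y_j)=I_P(X_j;\Pi\mid X_{-j},Y).\qedhere
\]
\end{proof}

We now return to the forests. A \emph{level-$t$ protocol} is a $t$-round protocol in which each node of $V_{\le t}$ holds its neighbor set, the nodes of $V_t$ are $(\eps+\ln2)$-private, and the other nodes are $\eps$-private. It may have additional players without input. Define
\[
\Gamma=2080e^{5\eps},\qquad\lambda_0=0,\qquad\lambda_t=\Gamma D\,(\lambda_{t-1}+1/n_t).
\]
Since $\lambda_tn_t=\Gamma(\lambda_{t-1}n_{t-1}/2+D)$, we have $\lambda_1n_1=\Gamma D$ and, by induction,
\begin{equation}\label{eq:lambda}
\lambda_t\le\Gamma^tD/n_t .
\end{equation}

\begin{theorem}\label{thm:hide}
Let $v\in V_t$. Fix the signs of the other nodes of $V_t$, and let $x_v=Z$ be a uniform sign. The transcript $\Pi$ of any level-$t$ protocol on $\cG_t(x)$ satisfies $I(Z;\Pi)\le\lambda_t$. If $t\ge1$, it also satisfies
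\[
I(Z;\omega,X,\Pi)\le\lambda_t,
\]
where $\omega$ lists the children of each node of $V_t\setminus\{v\}$ and $X$ lists the signs on $V_{t-1}$.
\end{theorem}

\begin{proof}
For $t=0$, the transcript is empty. Let $t\ge1$, and assume the theorem for $t-1$. We prove the second inequality, which implies the first.

Let $F_j$ be the set of nodes in block $j$ that are not children of $V_t\setminus\{v\}$. It is determined by $\omega$ and has size $n_t+1$. Given $\omega$, the child $Y_j=\sigma_j(v)$ is uniform in $F_j$.

\medskip\noindent\emph{Step 1: introducing decoys.}
For each $u\in\bigcup_jF_j$, let $f_u^0$ and $f_u^1$ be given by Lemma~\ref{lem:split}. Let $U_j$ contain $Y_j$, and let it contain every other node of $F_j$ independently with probability $\theta$. Let $a_u$ be the neighbor set of $u$ in $\cG_{t-1}(X)$. We make $u\in F_j$ play $f_u^1(a_u,\cdot)$ if $u\in U_j$, and $f_u^0(a_u,\cdot)$ otherwise.

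This does not change the joint law of the signs, the forest, and the transcript. A true child of $v$ plays $f_u(a_u\cup\{v\},\cdot)$, as before. For any other $u\in F_j$, averaging over its membership in $U_j$ gives $\theta f_u^1+(1-\theta)f_u^0=f_u$.

Let $\Xi$ consist of $\omega$, the sets $U_j$, and the signs of the nodes of $V_{t-1}$ outside $\bigcup_jU_j$. Then $\Xi$ is independent of $Z$. Condition on $\Xi$ and on $Z=z$, and write $X_j$ for the signs on $U_j$. The pairs $(X_j,Y_j)$ are independent. In each pair, $Y_j$ is uniform in $U_j$, its sign is $z$, and the other signs are independent and uniform. This is the law $P$ of Lemma~\ref{lem:many} with $m_j=|U_j|$. As $m_j-1$ is binomial with parameters $n_t$ and $\theta$,
\begin{equation}\label{eq:decoys}
\E[1/m_j]\le\frac1{\theta(n_t+1)}\le\frac{2e^\eps}{n_t}.
\end{equation}

\noindent\emph{Step 2: the product form.}
Given $\Xi$, the strategies of all players other than $v$ are determined by the forest $\cG_{t-1}(X)$. Its law depends on $X$ only. The strategy of $v$ is determined by $Y$. These rules define a protocol for every pair $(X,Y)$, whether or not the nodes $Y_j$ have sign $z$, and they do not refer to $z$.

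Let $\Pi'$ consist of the first $t-1$ rounds and the last message of $v$. Its kernel is $\sA(X,\pi')\sB(Y,\pi')$. Here $\sB$ is the strategy of $v$, and $\sA$ is the product of the other players' strategies for $t-1$ rounds, averaged over $\cG_{t-1}(X)$. Replacing one child changes two elements of the neighbor set of $v$, so Lemma~\ref{lem:many} applies with $\kappa=e^{2(\eps+\ln2)}=4e^{2\eps}$.

The kernel of the whole transcript has the form $\bar\sA(X,\pi)\sB(Y,\pi')$, with the same $\sB$. The law of $\Pi$ given $(X,Y,\Pi')$ is thus $\bar\sA/\sA$, which involves neither $Y$ nor $z$. Consequently,
\begin{equation}\label{eq:last}
I(Z;\omega,X,\Pi)\le I(Z;X,\Pi\mid\Xi)=I(Z;X,\Pi'\mid\Xi).
\end{equation}

\noindent\emph{Step 3: the induction hypothesis.}
Fix $Y$ in addition to $\Xi$ and $z$. All nodes of $V_t$ now have fixed neighbor sets, so we regard them as players without input. Each node of $V_{t-1}$ plays $f_u^0$, $f_u^1$, or its original strategy with a fixed parent added. Each of these is $(\eps+\ln2)$-private, and the lower nodes are still $\eps$-private. The first $t-1$ rounds are therefore a level-$(t-1)$ protocol on $\cG_{t-1}(X)$. The last message of $v$ is a randomized function of these rounds.

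By induction, $\Pi'$ carries information at most $\lambda_{t-1}$ about each sign in $U_j\setminus\{Y_j\}$, given all other signs on $V_{t-1}$. By (I2),
\[
I_P(X_j;\Pi'\mid X_{-j},Y)\le m_j\lambda_{t-1}.
\]
The law $Q$ in Lemma~\ref{lem:many} is the same for both values of $z$. That lemma, (I1), and~\eqref{eq:decoys} give
\[
I(Z;X,\Pi'\mid\Xi)\le65\cdot16e^{4\eps}\cdot D\left(\frac{2e^\eps}{n_t}+\lambda_{t-1}\right)\le\lambda_t .
\]
Together with~\eqref{eq:last}, this completes the proof.
\end{proof}

\section{Lower Bound for Private Orderings}

We next show that an algorithm which cannot see the signs at the top level must give those nodes large out-degrees.

\begin{theorem}\label{thm:lower}
Let $\eps>0$ and $r\ge1$, and suppose that $D=\lfloor n^{1/(r+2)}/(2\Gamma)\rfloor$ is at least one. For every $r$-round $\eps$-edge local differentially private ordering algorithm, there are a forest on $n$ nodes and a set $R$ of at least $D$ nodes such that
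\[
\E\left[\frac1{|R|}\sum_{v\in R}d^-(v)\right]\ge\frac{e^{-4\eps}}{16}\,D .
\]
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:forests} with $n_r=\lceil512\Gamma^r\rceil D$. By~\eqref{eq:lambda}, $\lambda_r\le1/512$. The number of nodes is at most
\[
3Dn_0\le1539(2\Gamma)^rD^{r+2}\le(2\Gamma D)^{r+2}\le n .
\]
Add isolated nodes to reach $n$, and regard them as players without input.

We let the server rename the nodes by a uniform permutation, run the given algorithm, and translate the ordering back. Let $\rho$ denote all the server's randomness, including this permutation. For each $\rho$, we obtain a level-$r$ protocol, and the ordering $\phi$ is a function of $(\rho,\Pi)$. On any fixed graph, the renaming makes the law of $\phi$ invariant under automorphisms.

Fix $v\in V_r$, and give every other node of $V_r$ the sign $+1$. Let $\E_z$ denote expectation when $x_v=z$. With $F_j$ and $Y_j$ as in the previous proof, define
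\[
\Psi=\frac1D\sum_{j=1}^D\frac{|\{u\in F_j: X_u=+1,\ \phi(u)<\phi(v)\}|}{n_r+1}\in[0,1].
\]
This is a function of $(\rho,\omega,X,\Pi)$. Applying Theorem~\ref{thm:hide} for each $\rho$ and then (I1), we obtain
\[
|\E_+\Psi-\E_-\Psi|\le\sqrt{2\lambda_r}\le1/16 .
\]

Suppose that $x_v=-1$. A node $u\in F_j$ with $X_u=+1$ then has no parent. Both $u$ and $v$ are roots of components that are complete $D$-ary trees of height $r$, so an automorphism exchanges them. Given the forest and its signs, $u$ therefore precedes $v$ with probability $1/2$. Each $F_j$ has $n_r/2$ positive nodes in expectation. Hence,
\[
\E_-\Psi=\frac{n_r}{4(n_r+1)}\ge\frac18,\qquad\text{and so}\qquad\E_+\Psi\ge\frac1{16}.
\]

Now suppose that $x_v=+1$. Condition on $\rho$, $\omega$, $X$, $Y_{-j}$, and the forest $\cG_{r-1}(X)$. The child $Y_j$ is then uniform among the positive nodes of $F_j$. Moving it from $u$ to $u'$ changes two elements of the neighbor set of $v$, and one element each for $u$ and $u'$. This changes the probability of any transcript by a factor of at most $e^{4\eps}$. After we also condition on $\Pi$, each positive node of $F_j$ is thus equal to $Y_j$ with probability at least $e^{-4\eps}/(n_r+1)$. Since $\phi$ is now determined,
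\[
\E_+[d^-(v)]=\sum_{j=1}^D\Pr\nolimits_+[\phi(Y_j)<\phi(v)]\ge e^{-4\eps}D\,\E_+\Psi\ge\frac{e^{-4\eps}}{16}D .
\]

This holds for every $v\in V_r$ under the same distribution, namely the one with all top signs positive. We average over $v$ and fix a forest and a renaming that attain at least the average. The renamed forest and the image $R$ of $V_r$ satisfy the theorem.
\end{proof}

\begin{corollary}\label{cor:lower}
For every $\eps>0$, there is $c>0$ with the following property. For all $n\ge2$ and $r\ge1$, every $r$-round $\eps$-edge local differentially private ordering algorithm has an $n$-node forest on which
\[
\E[d^-_{\max}]\ge c\,n^{1/(r+2)}\qquad\text{and}\qquad\E[M_p]\ge\bigl(c\,n^{1/(r+2)}\bigr)^{p+1}\quad\text{for all }p\ge1 .
\]
\end{corollary}

\begin{proof}
Take $c=e^{-4\eps}/(64\Gamma)$. If $D\ge1$, then $D\ge n^{1/(r+2)}/(4\Gamma)$, and the claims follow from Theorem~\ref{thm:lower} and Jensen's inequality. Otherwise, $c\,n^{1/(r+2)}\le1$, and a single edge suffices.
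\end{proof}

Every ordering of a path has $M_p\ge n-1$. Moreover, $c$ does not depend on $r$, so $\E[d^-_{\max}]=\log^{O(1)}n$ requires $r=\Omega(\log n/\log\log n)$. This proves all the lower bounds in Theorem~\ref{thm:main}.

\section{Optimal Ordering Algorithm}

Algorithm~\ref{alg} matches these bounds. It does not need to know $\delta$ or $p$. Throughout this section, we set
\[
D=n^{1/(r+2)},\qquad b=\frac{2r}{\eps},\qquad s=\frac{e^{\eps/2}+1}{e^{\eps/2}-1}\,D .
\]
For the public weights $w_t$ computed by the algorithm, where $0\le t\le r$, define
\[
g_t(v)=\sum_{u\in\cN(v)}\min\left\{1,\frac{w_t(u)}{w_t(v)}\right\}.
\]

\begin{algorithm}[ht]
\caption{Ordering the nodes in $r$ rounds}\label{alg}
\small
\KwIn{Graph $G=(V,E)$, privacy budget $\eps$, number of rounds $r$}
\KwOut{An ordering $\phi$ of $V$}
\textbf{[Server]} Set $w_0(v)\leftarrow1$ for all $v$\;
\For{$t=0,\dots,r-1$}{
\textbf{[User $v$]} Send $\tilde g_t(v)\leftarrow g_t(v)+\tau_t(v)$, where $\tau_t(v)\sim\Lap(b)$\;
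\textbf{[User $v$]} If $t=0$, also send the unbiased randomized response $(\hat a_{v,u})_u$ with budget $\eps/2$\;
\textbf{[Server]} $h_t(v)\leftarrow\max\{1,\tilde g_t(v)\}$\;
\textbf{[Server]} If $t\ge1$, $h_t(v)\leftarrow\min\{h_t(v),w_t(v)^{1/t}\}$\;
\textbf{[Server]} Publish $w_{t+1}(v)\leftarrow w_t(v)h_t(v)$ for all $v$\;
}
\textbf{[Server]} Let $H$ consist of the $\lfloor D^2\rfloor$ nodes with the largest $w_r$\;
\textbf{[Server]} For $v\in H$, $\hat d_H(v)\leftarrow\sum_{u\in H\setminus\{v\}}\hat a_{v,u}$\;
\textbf{[Server]} For $v\in H$, $\bar w(v)\leftarrow w_r(v)+D^r\min\{D,\exp(\hat d_H(v)/s)\}$\;
\textbf{[Server]} For $v\notin H$, $\bar w(v)\leftarrow w_r(v)$\;
\Return the ordering by non-increasing $\bar w$\;
\end{algorithm}

Ties are broken by node name. Note that $1\le w_t(v)\le w_{t+1}(v)\le\bar w(v)$ for $t<r$, and that the nodes of $H$ come first in the output.

\begin{theorem}
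Algorithm~\ref{alg} uses $r$ rounds and is $\eps$-edge local differentially private on all graphs.
\end{theorem}

\begin{proof}
Given the public weights, one neighbor changes $g_t(v)$ by at most one. The $r$ Laplacian queries have total budget $r/b=\eps/2$, and randomized response uses the other half.
\end{proof}

For the accuracy analysis, let $G$ have degeneracy at most $\delta$, and put $L_q=1+2\delta+bq$. The first lemma bounds the total weight.

\begin{lemma}\label{lem:weights}
For $q\ge1$ and $0\le t\le r$,
\[
\sum_v\|w_t(v)\|_q\le L_q^t\,n\qquad\text{and}\qquad\sum_v\|w_t(v)g_t(v)\|_q\le2\delta L_q^t\,n .
\]
\end{lemma}

\begin{proof}
In the degeneracy orientation, at most $\delta$ edges leave each node, so
\[
w_t(v)g_t(v)=\sum_{u\in\cN(v)}\min\{w_t(u),w_t(v)\}\le\delta w_t(v)+\sum_{u:\,u\to v}w_t(u).
\]
Taking norms and summing gives $\sum_v\|w_t(v)g_t(v)\|_q\le2\delta\sum_v\|w_t(v)\|_q$. For $t<r$, we also have
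\[
w_{t+1}(v)\le w_t(v)(1+|\tau_t(v)|)+w_t(v)g_t(v),
\]
and $\tau_t(v)$ is independent of $w_t(v)$. Thus, $\sum_v\|w_{t+1}(v)\|_q\le L_q\sum_v\|w_t(v)\|_q$. Both claims follow by induction from $w_0=1$.
\end{proof}

The next lemma shows that a node with many heavier neighbors must itself be heavy. Let $\beta(v)=1+\max_{t<r}|\tau_t(v)|$.

\begin{lemma}\label{lem:mono}
For every outcome of the noise, every $v$, and $1\le t\le r$, we have $g_t(v)\le\beta(v)\,w_t(v)^{1/t}$.
\end{lemma}

\begin{proof}
For every $t<r$,
\begin{equation}\label{eq:noise}
g_t(v)\le\tilde g_t(v)+|\tau_t(v)|\le\beta(v)\max\{1,\tilde g_t(v)\}.
\end{equation}
In particular, $g_1(v)\le d(v)=g_0(v)\le\beta(v)w_1(v)$.

Suppose that the claim holds for some $1\le t<r$. Together with~\eqref{eq:noise}, it gives $g_t(v)\le\beta(v)h_t(v)$. The cap on $h_t$ ensures that $w_{t+1}(u)^{t/(t+1)}\le w_t(u)$ for every node $u$. Hence,
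\[
\min\{w_{t+1}(u),w_{t+1}(v)\}\le w_{t+1}(v)^{1/(t+1)}\min\{w_t(u),w_t(v)\}.
\]
Summing over $u\in\cN(v)$, we obtain
\[
w_{t+1}(v)g_{t+1}(v)\le w_{t+1}(v)^{1/(t+1)}\,w_t(v)g_t(v)\le w_{t+1}(v)^{1/(t+1)}\,\beta(v)\,w_{t+1}(v).
\]
Dividing by $w_{t+1}(v)$ completes the induction.
\end{proof}

Let $W=\sum_vw_r(v)$ and $\bar W=\sum_v\bar w(v)$. For $v\in H$, let $d_H(v)=|\cN(v)\cap H|$ and $\xi(v)=\hat d_H(v)-d_H(v)$. The set $H$ is independent of the randomized responses. By Hoeffding's lemma, for every real $\mu$,
\begin{equation}\label{eq:hoeffding}
\E\bigl[e^{\mu\xi(v)/s}\mid H\bigr]\le e^{\mu^2/8}.
\end{equation}

\begin{lemma}\label{lem:final}
For $q\ge1$, we have $\|W\|_q\le L_q^rn$ and $\|\bar W\|_q\le(L_q^r+2\delta+e^{1+q/8})\,n$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:weights}. For the second, condition on $H$. Since $\sum_{v\in H}d_H(v)\le2\delta D^2$ and $s\ge D$, at most $2\delta D$ nodes have $d_H(v)>s$. Each gains weight at most $D^{r+1}$, for a total of at most $2\delta n$. Every other node of $H$ gains at most $D^re^{1+\xi(v)/s}$. By~\eqref{eq:hoeffding}, this has conditional $q$-norm at most $D^re^{1+q/8}$, and there are at most $D^2$ such nodes.
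\end{proof}

We can now prove the upper bounds in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Fix $\eps$ and $\delta$. On graphs of degeneracy at most $\delta$, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item For fixed positive integers $r$ and $p$, $\E[M_p]=O(n+n^{(p+1)/(r+2)})$.
\item For fixed $r$, $\E[d^-_{\max}]=O(n^{1/(r+2)}\log n)$. For $r=\lceil\ln n/\ln\ln n\rceil$, $\E[d^-_{\max}]=O(\log^4n)$.
\item For fixed $r$, $\E[S_2^*]=O(n)$. For $r=1$, the bound is $O(\delta^2n+\delta n/\eps)$ with an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound individual out-degrees. Let $v\notin H$. Every node $u$ before $v$ has $w_r(u)\ge w_r(v)$, and $w_r(v)\le W/|H|\le2D^rW/n$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:outside}
d^-(v)\le g_r(v)\le\beta(v)\,w_r(v)^{1/r}\le\beta(v)\,D\,(2W/n)^{1/r}.
\end{equation}
Now let $v\in H$, so that $d^-(v)\le d_H(v)$. If $\exp(\hat d_H(v)/s)\ge D$, every node before $v$ has weight at least $D^{r+1}$, and so $d^-(v)\le\bar W/D^{r+1}=D\bar W/n$. Otherwise, $\exp(\hat d_H(v)/s)\le\min\{D,\bar w(v)/D^r\}$. Writing $\ln^+x=\max\{0,\ln x\}$, we have in both cases
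\begin{equation}\label{eq:inside}
d^-(v)\le D\bar W/n+s\ln^+\min\{D,\bar w(v)/D^r\}+|\xi(v)| .
\end{equation}

\noindent\emph{Part 1.}
Since $M_p\le M_{r+1}$ for $p\le r+1$, it suffices to prove $\E[M_p]=O(D^{p+1})$ for $p\ge r+1$. All fixed moments of $\beta(v)$, $W/n$, and $\bar W/n$ are $O(1)$. For $v\notin H$, the inequalities in~\eqref{eq:outside} give
\[
d^-(v)^p\le\beta(v)^{p-1}\cdot(2W/n)^{(p-1-r)/r}\cdot w_r(v)g_r(v)\cdot D^{p-1-r}.
\]
We apply H\"older's inequality to the three random factors and then use Lemma~\ref{lem:weights}:
\[
\E\sum_{v\notin H}d^-(v)^p\le O(D^{p-1-r})\sum_v\|w_r(v)g_r(v)\|_3=O(nD^{p-1-r})=O(D^{p+1}).
\]

For $v\in H$, we apply~\eqref{eq:inside} to $p-1$ of the factors of $d^-(v)^p$. As $(\ln^+x)^{p-1}\le(p-1)!\,x$ for $x>0$, the sum $\sum_{v\in H}d^-(v)^p$ is at most a constant times
\[
(D\bar W/n)^{p-1}\sum_{v\in H}d_H(v)+\frac{s^{p-1}}{D^r}\sum_v\bar w(v)d^-(v)+\sum_{v\in H}d_H(v)|\xi(v)|^{p-1}.
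\]
Recall that $\sum_{v\in H}d_H(v)\le2\delta D^2$ and $s=O(D)$. Each of the three terms has expectation $O(D^{p+1})$. This follows from Lemma~\ref{lem:final} for the first, from~\eqref{eq:CN} and Lemma~\ref{lem:final} for the second, and from~\eqref{eq:hoeffding} for the third.

\medskip\noindent\emph{Part 2.}
The Laplacian tail bound gives $\|\max_v\beta(v)\|_2=O(1+b\log(nr))$. By Jensen's inequality, $\|(2W/n)^{1/r}\|_2\le2L_2$. Hence,~\eqref{eq:outside} and the Cauchy--Schwarz inequality give, for every $r$,
\[
\E\max_{v\notin H}d^-(v)=O\bigl(D\,L_2\,(1+b\log(nr))\bigr).
\]
For fixed $r$, this is $O(D\log n)$. The same bound holds inside $H$ by~\eqref{eq:inside},~\eqref{eq:hoeffding}, and Lemma~\ref{lem:final}. For $r=\lceil\ln n/\ln\ln n\rceil$, we have $D\le\ln n$ and $b,L_2=O(\log n)$, so the displayed bound is $O(\log^4n)$. Inside $H$, we then simply use $d^-(v)\le|H|\le\ln^2n$.

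\medskip\noindent\emph{Part 3.}
We have $d(v)\le w_1(v)+|\tau_0(v)|\le\bar w(v)+|\tau_0(v)|$. By~\eqref{eq:CN},
\[
\E[S_2^*]\le\E\sum_v\bar w(v)d^-(v)+\sum_vd(v)\,\E|\tau_0(v)|\le\delta\,\E[\bar W]+2b\delta n .
\]
Lemma~\ref{lem:final} with $q=1$ gives both claims.
\end{proof}

To compare with the ordering of~\cite{HSS}, let $k=\lfloor\sqrt{n-1}\rfloor$. Take a root with $k$ children, attach $k-1$ leaves to each child, and leave the remaining nodes isolated. The root and its children all have degree $k$, so their noisy degrees are independent and identically distributed. The out-degree of the root is therefore uniform on $\{0,\dots,k\}$. Sorting by noisy degree thus gives $\E[M_p]=\Omega(n^{p/2})$ on this forest. For every $p\ge3$, this is polynomially larger than the one-round optimum $\Theta(n^{(p+1)/3})$.

\section{Conclusion}

We determined the best expected number of ordered stars that a locally private ordering can guarantee on degeneracy-bounded graphs. The two-leaf guarantee of~\cite{HSS} is the first step of a hierarchy: each further round keeps stars with exactly one more leaf at a linear count. Above that threshold, the optimal count is $\Theta(n^{(p+1)/(r+2)})$, and the obstruction already appears on forests.

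The bounds on $M_p$ are tight in $n$ for fixed $p$, $r$, degeneracy, and pure privacy budget. We have not determined the optimal dependence on $\delta$ and $\eps$, and a logarithmic gap remains for the maximum out-degree. It would also be interesting to find the corresponding trade-offs for other ordered patterns, such as cycles with a prescribed orientation.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
By symmetry, we may assume that $z=+1$. Define the random probability vector $\nu$, which is a function of $T$, by
\[
\nu_i=\frac{\sB(i,T)}{\sum_{i'}\sB(i',T)}.
\]
The hypothesis gives $\kappa\ge1$ and $1/(\kappa m)\le\nu_i\le\kappa/m$. Under $Q$, the law of $Y$ given $(X,T)$ is $\nu$. Since $dP/dQ=1+X_Y$, we have
\[
L:=\frac{dP_{XT}}{dQ_{XT}}=1+\langle\nu,X\rangle,\qquad P(Y=i\mid X,T)=\frac{\nu_i(1+X_i)}{L}.
\]
It follows that
\begin{align}
I_P(X;Y\mid T)&=\E_P\ln\frac{P(Y\mid X,T)}{\nu_Y}-\E_P\,\KL(P_{Y\mid T}\|\nu)\notag\\
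&=\ln2-\E_P\ln L-\E_P\,\KL(P_{Y\mid T}\|\nu).\label{eq:identity}
\end{align}
We bound the last two terms using
\[
\chi=\E_Q[(L-1)^2]\qquad\text{and}\qquad K=\E_P\,\KL(P_{X\mid T}\|Q_X).
\]

By (I4), $\E_P\ln L\le\chi$. For the other term, let $\bar x_i=\E_P[X_i\mid T]$. Then
\[
\frac{P(Y=i\mid T)}{\nu_i}-1=\bar x_i+\E_P\left[\frac{(1+X_i)(1-L)}{L}\,\middle|\,T\right].
\]
Note that $\sum_i\nu_i(1+X_i)^2=2L$. By (I4) and Jensen's inequality,
\[
\KL(P_{Y\mid T}\|\nu)\le2\sum_i\nu_i\bar x_i^2+4\,\E_P\left[\frac{(1-L)^2}{L}\,\middle|\,T\right].
\]
By (I5), the first term has expectation at most $4\kappa K/m$. Changing the measure from $P$ to $Q$ shows that the second has expectation at most $4\chi$. Substituting in~\eqref{eq:identity}, we obtain
\begin{equation}\label{eq:gap}
\ln2-I_P(X;Y\mid T)\le5\chi+\frac{4\kappa K}{m}.
\end{equation}

Next, we bound $\chi$. If at least $m/4$ coordinates of $X$ are positive, then $L=2\sum_{i:X_i=1}\nu_i\ge1/(2\kappa)$. By Chebyshev's inequality, the opposite event has $Q$-probability at most $4/m$. As $|L-1|\le1$,
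\[
\chi\le\frac4m+2\kappa\,\E_P[\langle\nu,X\rangle^2].
\]
For a fixed $\nu$ and uniform $X$, the sum $\langle\nu,X\rangle$ is sub-Gaussian with variance proxy $\sum_i\nu_i^2\le\kappa/m$. Therefore,
\[
\E_{X\sim Q_X}\exp\left(\frac{m}{4\kappa}\langle\nu,X\rangle^2\right)\le\sqrt2 .
\]
We apply (I3) to $P_{X\mid T}$ and $Q_X$ for each value of $T$, and then average. This gives
\[
\E_P[\langle\nu,X\rangle^2]\le\frac{4\kappa}{m}\left(K+\frac{\ln2}{2}\right).
\]
The right-hand side of~\eqref{eq:gap} is thus at most
\[
\frac{20+40\kappa^2(K+\frac12\ln2)+4\kappa K}{m}\le\frac{\kappa^2(34+44K)}{m}.
\]
Finally, convexity gives
\[
K\le\E_P\,\KL(P_{X\mid T,Y}\|Q_X)=\ln2+I_P(X;T\mid Y).
\]
Since $34+44\ln2<65$, the lemma follows.
\end{proof}

\end{document}
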